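\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\eop}{\hfill$\Box$}

\title{Kernels and inputs of minimax order for LTI system identification over model sets of dual cotype 2}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the smallest error in the BIBO ($L^1$) norm with which a linear time invariant (LTI) system can be identified from $\ell$ output samples in Gaussian noise of variance $\sigma^2$. The input is bounded by one. Otherwise, input and sampling instants may be chosen freely, even in closed loop. The system lies in a known compact, convex, symmetric set whose support function has cotype 2. This covers the unit ball of every stable Reproducing Kernel Hilbert Space (RKHS), as well as envelope and $H^\infty$ classes. Once $\ell\sigma^2$ exceeds a constant times the squared largest gain in the set, the minimax error is of order $\min_r(d_r+\sigma r/\sqrt{\ell})$, where $d_r$ are the Kolmogorov widths of the set. This order is attained by regularized least squares with a stable kernel and an open-loop binary input, provided that the samples are far enough apart. For the continuous-time TC and cubic stable spline kernels, the rates are $\ell^{-1/4}$ and $\ell^{-1/3}$, and any fixed minimal spacing suffices. Without the cotype assumption, kernel estimators can lose an unbounded factor.
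\end{abstract}

\section{Introduction}

Regularization in an RKHS has become a standard way to estimate impulse responses \cite{PDN,COL}. Dinuzzo \cite{Din} raised the question of which kernels are best for this task, and described the kernels that enforce stability, smoothness, relative degree and delay. Later work has added design principles \cite{Chen}, clarified the structure of stable spaces \cite{BP,FZC}, and optimized the input for a given kernel \cite{MC}. These results explain how knowledge can be written into a kernel. They do not say what accuracy that knowledge makes possible, or whether a kernel is the best way to use it.

Here we answer both questions for the norm that defines stability. For a wide family of model sets, Theorem \ref{MAIN} shows that the minimax $L^1$ error, over all bounded experiments and all estimators, is of order
\[
\min_{r\ge0}\left(d_r+\frac{\sigma r}{\sqrt{\ell}}\right),
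\]
under a mild lower bound on $\ell\sigma^2$. The family consists of the compact, convex, symmetric sets whose support function has cotype 2, and the constants depend only on the cotype constant. The bound is attained by a stable kernel and a binary input with sufficiently spaced samples. On such sets, feedback, randomization and nonlinear estimation therefore gain at most a constant factor. In particular, every stable kernel is optimal for its own unit ball, up to an absolute constant.

The closest results in system identification concern particular classes. Goldenshluger \cite{Gol} obtained minimax rates under decay envelopes, and Tu et al.\ \cite{Tu} studied designed experiments for FIR models in the $H^\infty$ norm. For bounded noise, the $\ell^1$ sample complexity of FIR models was found in \cite{DTT,PT}. The use of widths to measure the complexity of a model set goes back to Zames \cite{Zam}. In statistics, linear estimators are known to be nearly minimax for a \emph{fixed} observation scheme over quadratically convex sets \cite{DLM} and, up to logarithms, over certain polytopes, sets defined by quadratic constraints, and bodies of type 2 \cite{JZ,JN,Ney}. Our hypothesis is weaker than type 2, our bounds contain no logarithm, and the observation scheme is optimized too. We are not aware of an earlier formula of this kind, even for the balls of general stable kernels.

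The main new ingredient is a packing result in $L^1$, Lemma \ref{PACK}. The upper bound adapts known ideas from optimal design, which are credited where they are used. All proofs are in the appendix.

\section{Identification with bounded inputs}

The time set $\mathcal{T}$ is $\mathbb{Z}$ or $\R$, and integrals are sums in the first case. Impulse responses are real and causal, and $L^1$, $L^\infty$ denote spaces of functions of nonnegative time. We write $\ip{h}{\phi}=\int h\phi$. The distance $\|h-g\|_1$ is the largest discrepancy between the outputs of two systems over all inputs bounded by one.

\subsection{Experiments and estimators}

An input $u:\mathcal{T}\to[-1,1]$ and instants $t_1<\dots<t_\ell$ produce the measurements
\[
y_i=(h\ast u)(t_i)+\sigma\xi_i=\ip{h}{\phi_i}+\sigma\xi_i,\qquad \phi_i(s)=u(t_i-s),
\]
where $\sigma>0$ and the $\xi_i$ are independent standard Gaussian variables. By an \emph{experiment} we mean any measurable rule that selects $\phi_i$, with $\|\phi_i\|_\infty\le1$, from $y_1,\dots,y_{i-1}$ and an independent random seed. It is \emph{open-loop} if $u$ and the $t_i$ are fixed in advance.

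A kernel $K$ is \emph{stable} if its RKHS $\HH$ is contained in $L^1$. The associated \emph{kernel estimator} is
\begin{equation}\label{EST}
h^*=\arg\min_{g\in\HH}\left(\sum_{i=1}^{\ell}\big(y_i-\ip{g}{\phi_i}\big)^2+\lambda\|g\|_\HH^2\right),\qquad\lambda>0.
\end{equation}
The inclusion $\HH\subset L^1$ is bounded by the closed graph theorem. It is also compact: a weakly convergent sequence in $\HH$ converges both pointwise and weakly in $L^1$, hence in norm by the theorems of Dunford--Pettis and Vitali.

\subsection{Model sets and their widths}

A \emph{model set} is a compact convex set $\M\subset L^1$ with $\M=-\M\neq\{0\}$. A set centered at a known nominal system reduces to this case by subtracting the nominal response. The \emph{minimax error} is
\[
\mathcal{R}_\ell(\M)=\inf\,\sup_{h\in\M}\E\|\hat h-h\|_1,
\]
where the infimum runs over all experiments with $\ell$ samples and all estimators $\hat h$. The Kolmogorov widths of $\M$ are
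\[
d_r=\inf_{\dim E\le r}\ \sup_{h\in\M}\ \inf_{g\in E}\|h-g\|_1,\qquad r=0,1,\dots,
\]
where $E$ is a linear subspace of $L^1$. Thus $d_0$ is the largest gain in $\M$. We set
\[
\varepsilon_\ell=\min_{r\ge0}\left(d_r+\frac{\sigma r}{\sqrt\ell}\right).
\]

\section{The minimax identification error}

\subsection{A superposition property}

The support function $p(\phi)=\sup_{h\in\M}\ip{h}{\phi}$ is the largest response that the input history $\phi$ can produce within $\M$. We say that $\M$ has \emph{dual cotype 2} with constant $\kappa$ if
\begin{equation}\label{COT}
\Big(\sum_j p(\psi_j)^2\Big)^{1/2}\le\kappa\,\E\,p\Big(\sum_j\pm\psi_j\Big)
\end{equation}
for every finite family $\psi_j\in L^\infty$, where the signs are independent and uniform. In other words, when inputs are superposed with random signs, their worst-case output powers add up, to within a constant. The property passes to bounded linear images and to Minkowski sums with the same constant.

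\subsection{Examples}

Condition (\ref{COT}) holds with an absolute constant in each of the following cases.
\begin{enumerate}
\item $\M$ is the unit ball of a stable RKHS. Here $p$ is a Hilbertian seminorm.
\item $\M=\{\int f(\omega)g_\omega\,d\mu(\omega):|f|\le1\}$, where $\int\|g_\omega\|_1d\mu<\infty$. Here $p(\phi)=\int|\ip{g_\omega}{\phi}|d\mu$, and (\ref{COT}) follows from the inequalities of Khintchine and Minkowski. Unit pulses $g_\omega$ give envelope bounds on $h$ in discrete time, and truncated powers give envelope bounds on a derivative. Decaying exponentials give, after centering, the relaxation systems whose spectral measure is dominated by $2\mu$.
\item $\mathcal{T}=\mathbb{Z}$, and $\M$ consists of the systems for which $\sum_th(t)z^t$ is analytic and bounded by a given constant in a given disc $|z|<\varrho$, with $\varrho>1$. This follows from Bourgain's theorem that the dual of $H^\infty$ has cotype 2 \cite{Bou}.
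\end{enumerate}

\subsection{Main result}

Unless otherwise stated, $c$ and $C$ denote positive constants that depend only on $\kappa$ and may change between occurrences.

\begin{thm}\label{MAIN}
Let $\M$ be a model set satisfying (\ref{COT}), let $\sigma>0$ and $\ell\ge1$.
\begin{enumerate}
\item[(a)] $\mathcal{R}_\ell(\M)\ge c\,\varepsilon_\ell$.
\item[(b)] Suppose that $\varepsilon_\ell\le c\,\sigma\sqrt\ell$. Then there are a stable kernel $K$ and numbers $\lambda,\tau>0$ with the following property. For any instants with $t_{i+1}-t_i\ge\tau$, there is an open-loop input with values $\pm1$ such that the estimator (\ref{EST}) satisfies
\[
\sup_{h\in\M}\E\|h^*-h\|_1\le C\varepsilon_\ell.
\]
\item[(c)] In (b), $K$ can be taken of finite rank, with $\HH\subset\mathrm{span}\,\M$. If $\mathcal{T}=\mathbb{Z}$, it can instead be taken as a diagonal kernel plus a kernel of rank at most $C\varepsilon_\ell\sqrt\ell/\sigma$. If $\M$ is the unit ball of a stable RKHS, it can be taken as the reproducing kernel of that space.
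\end{enumerate}
\end{thm}

Since $\varepsilon_\ell\le d_0$, the assumption in (b) holds whenever $\ell\ge Cd_0^2/\sigma^2$. Up to constant factors in $\delta$ and $\ell$, the theorem says that a small error $\delta$ costs $\sigma^2r^2/\delta^2$ samples, where $r$ is the dimension needed to approximate $\M$ within $\delta$. The first kernel in (c) inherits every linear property shared by the members of $\M$, such as smoothness or a lower bound on the delay or the relative degree.

\section{Designing the input and the kernel}

\subsection{Inputs for a given kernel}

The error of (\ref{EST}) is controlled by a single excitation inequality.

\begin{lem}\label{ERR}
Let $\HH$ be a stable RKHS, and suppose that an open-loop experiment satisfies
\begin{equation}\label{EXC}
\|g\|_1^2\le\frac N\ell\left(\sum_{i=1}^\ell\ip{g}{\phi_i}^2+\lambda\|g\|_\HH^2\right),\qquad\forall g\in\HH.
\end{equation}
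Then, for every true system $h\in L^1$ and every $g\in\HH$,
\[
\E\|h^*-h\|_1\le\sqrt{\frac{N\lambda}{\ell}}\,\|g\|_\HH+\frac{\sigma N}{\sqrt\ell}+(1+\sqrt N)\|h-g\|_1.
\]
\end{lem}

Inputs satisfying (\ref{EXC}) are obtained by maximizing a determinant. This is the principle of Kiefer and Wolfowitz \cite{KW}, of which kernel versions appear in \cite{CKJ,NU}.

\begin{lem}\label{INP}
Let $\HH$ be a stable RKHS, $a>0$ and $1\le r\le\ell/4$. Suppose that $\|g\|_1\le a\|g\|_\HH$ on a closed subspace of codimension at most $r$. Choose $\tau>0$ such that
\[
\int_\tau^\infty|g|\le\frac{a}{2\sqrt r}\|g\|_\HH,\qquad\forall g\in\HH,
\]
which is possible by compactness. For any instants with $t_{i+1}-t_i\ge\tau$, some input with values $\pm1$ satisfies (\ref{EXC}) with $N=12r$ and $\lambda=\ell a^2/r$.
\end{lem}

\subsection{Kernels for a given model set}

A \emph{density} is a nonnegative $w\in L^1$ with $\int w=1$. We write
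\[
\ip{h}{g}_w=\int\frac{hg}{w},\qquad\|h\|_w^2=\ip{h}{h}_w,
\]
with $0/0=0$. The functions with $\|h\|_w<\infty$ form a Hilbert space, on which $\|h\|_1\le\|h\|_w$. Condition (\ref{COT}) produces such a space through the following result, see \cite[Chapters 2 and 11]{DJT}.

\begin{thm}[Maurey--Pietsch]\label{MP}
Let $q$ be a seminorm on $L^\infty$ that satisfies (\ref{COT}) and $q(\phi)\le\delta\|\phi\|_\infty$. Then there is a positive linear functional $\mu$ on $L^\infty$, with $\mu(1)=1$, such that $q(\phi)^2\le C^2\delta^2\mu(\phi^2)$ for all $\phi$.
\end{thm}

\begin{lem}\label{DEN}
Let $\M$ satisfy (\ref{COT}), and let $S$ be a bounded linear operator on $L^1$ with $\|h-Sh\|_1\le\delta$ on $\M$. Then there is a density $w$ with $\|h-Sh\|_w\le C\delta$ on $\M$.
\end{lem}

A similar change of density was used by Hinrichs \cite{Hin} for numerical integration. We apply it with $S$ of finite rank. The optimal regularizer then penalizes $\|h-Sh\|_w^2$ and leaves $Sh$ almost free.

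\section{Limits of arbitrary experiments}

We use two classical theorems, from \cite{Lew} and \cite{BM} respectively. The second combines the volume ratio bound for spaces of cotype 2 with the reverse Santal\'o inequality.

\begin{thm}[Lewis]\label{LEW}
For every subspace $E\subset L^1$ of dimension $n\ge1$, there are a density $w$ and a $\|\cdot\|_w$-orthonormal basis $e_1,\dots,e_n$ of $E$ such that $\sum_je_j^2=nw^2$.
\end{thm}

\begin{thm}[Bourgain--Milman]\label{BMT}
Let $D\subset\R^m$ be a symmetric convex body whose support function satisfies (\ref{COT}). Then $D$ lies in a centered ellipsoid of volume at most $C^m\,\mathrm{vol}(D)$.
\end{thm}

The next lemma finds exponentially many systems that are far apart in $L^1$, and yet lie in a single Hilbert ball of comparable radius. No regularity of the widths is assumed.

\begin{lem}\label{PACK}
Let $\M$ be a model set satisfying (\ref{COT}), and let $\delta>0$. Let $n$ be the least rank of a bounded linear operator $S$ on $L^1$ with $\|h-Sh\|_1\le\delta$ on $\M$. If $n\ge1$, there are a density $w$ and systems $h_1,\dots,h_J\in\M$ such that
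\[
\log J\ge cn,\qquad\|h_j\|_w\le C\delta,\qquad\|h_i-h_j\|_1\ge c\delta\quad(i\ne j).
\]
\end{lem}

The rank $n$ is finite because $L^1$ has the approximation property. The Hilbert ball matters because information about its members grows only like $\sqrt\ell$, even under feedback. The proof of this fact follows the scheme of Yang and Barron \cite{YB}, with a Gaussian mixture bound as in \cite{KN}.

\begin{lem}\label{INF}
Let $w$ be a density and $J\ge2$. Suppose that $\|h_j\|_w\le\rho$ and $\|h_i-h_j\|_1\ge b>0$ for $1\le i\ne j\le J$. If $\rho\sqrt\ell/\sigma<\frac12\log J$, then every experiment and estimator have expected $L^1$ error at least $b/8$ at some $h_j$.
\end{lem}

\section{Special cases and extensions}

\subsection{Exponentially-warped kernels with prescribed sampling}

For the usual continuous-time kernels, the samples need not be far apart. Let $\mathcal{T}=\R$, and let $\HH$ be an RKHS whose members have $m\ge1$ weak derivatives on $(0,\infty)$. Suppose that $\HH$ contains the smooth functions supported in $[1,2]$ and that, for some $B,\beta>0$,
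\begin{align}
\int_T^\infty\big(|g|+|g^{(m)}|\big)&\le Be^{-\beta T}\|g\|_\HH,&&\forall g\in\HH,\ T\ge0,\label{S1}\\
\|g\|_\HH&\le B\|g^{(m)}\|_2,&&\text{for smooth $g$ supported in $[1,2]$}.\label{S2}
\end{align}

\begin{thm}\label{WARP}
Let $\M$ be the unit ball of such a space, and fix $\sigma,\Delta>0$. Then $\mathcal{R}_\ell(\M)$ is of exact order $\ell^{-m/(2m+2)}$ as $\ell\to\infty$. For all large $\ell$ and any instants with $t_{i+1}-t_i\ge\Delta$, this order is attained by (\ref{EST}) with a suitable $\lambda$ and a piecewise constant binary input. The constants depend on $m,B,\beta,\sigma,\Delta$.
\end{thm}

The theorem applies to the kernels $(t_1t_2)^kG(e^{-\omega t_1},e^{-\omega t_2})$ of \cite{Din}, where $k\ge0$ is an integer, $\omega>0$, and $G$ is the spline kernel of order $m$. Their unit ball consists of the functions $t^kf(e^{-\omega t})$ with $\|f^{(m)}\|_{L^2(0,1)}\le1$ and $f^{(i)}(0)=0$ for $i<m$. Since $|s^if^{(i)}(s)|\le s^{m-1/2}$ for $i<m$, the chain rule and the Cauchy--Schwarz inequality give (\ref{S1}) with $\beta=\omega/4$. A change of variable gives (\ref{S2}). Hence the optimal rate is $\ell^{-1/4}$ for the TC kernel and $\ell^{-1/3}$ for the cubic stable spline kernel, whatever the relative degree.

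\subsection{Unknown but bounded noise}

Lemma \ref{PACK} also extends the exponential lower bounds of \cite{DTT,PT} beyond FIR models. Let $r(\delta)=\min\{r:d_r\le\delta\}$.

\begin{thm}\label{UBB}
Let $\M$ be a model set satisfying (\ref{COT}), and let the measurement errors be arbitrary numbers in $[-\sigma,\sigma]$. Then $5^{r(\sigma)}$ sufficiently spaced samples of a binary open-loop experiment allow a worst-case error of at most $20\sigma$. Conversely, for every $\delta>0$, a deterministic experiment and estimator with worst-case error below $c\delta$ must have $\log(2\ell)\ge c\,r(\delta)\,\sigma^2/\delta^2$.
\end{thm}

\subsection{Kernel estimators are not always optimal}

Some assumption like (\ref{COT}) is necessary. In discrete time, let $v_j(t)=\cos(2\pi jt/n)+\sin(2\pi jt/n)$ for $0\le t<n$, and $v_j(t)=0$ otherwise.

\begin{lem}\label{NEC}
Let $\M$ be any model set, and let $\psi_1,\dots,\psi_n\in L^\infty$ satisfy $p(\sum_j\alpha_j\psi_j)\ge\max_j|\alpha_j|$ for all $\alpha\in\R^n$. Put $\eta=n^{-1/2}\,\E\,p(\sum_j\gamma_j\psi_j)$, with $\gamma$ standard Gaussian, and
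\[
\M'=\Big\{\frac1n\sum_{j=1}^n\ip{h}{\psi_j}v_j:\ h\in\M\Big\}.
\]
For $\sigma=1$ and $\ell=n^2$, we have $\mathcal{R}_\ell(\M')\le\sqrt{2\eta}$. On the other hand, in any open-loop experiment, every estimator that is linear in $y$ has maximal expected error at least $1/3$ on $\M'$.
\end{lem}

Thus, if kernel estimators are optimal within a fixed factor on all linear images of $\M$, then $\eta$ is bounded away from zero. This is a restricted, Gaussian form of (\ref{COT}). It fails for the convex hull of the responses $\pm v_j/n$, which models a resonance of unknown frequency. There, the choice $\psi_j=v_j$ gives $\eta\le\sqrt{2\log(2n)/n}$.

\section{Summary}

For compact, convex, symmetric model sets of dual cotype 2, the Kolmogorov widths determine the order of the minimax BIBO error once $\ell\ge Cd_0^2/\sigma^2$. A stable kernel and a binary input attain it with sufficiently spaced samples. The general result counts samples and does not optimize the duration of the experiment. It also assumes that the model set and the noise level are known, and it gives no polynomial-time construction of the kernel or the input. We do not know whether (\ref{COT}) can be weakened to the necessary condition of Lemma \ref{NEC}.

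\appendix
\section{Proofs}

For a stable RKHS and $\phi\in L^\infty$, let $k_\phi\in\HH$ be the representer of $g\mapsto\ip{g}{\phi}$. Euclidean norms are denoted by $|\cdot|$, and Hilbert--Schmidt norms by $\|\cdot\|_{HS}$.

\pf{Lemma \ref{ERR}}
Put $k_i=k_{\phi_i}$ and $A=\lambda I+\sum_ik_i\otimes k_i$. Condition (\ref{EXC}) reads $\|f\|_1\le\sqrt{N/\ell}\,\|A^{1/2}f\|_\HH$ for $f\in\HH$. By duality, $\|A^{-1/2}k_i\|_\HH^2\le N/\ell$. Since $h^*=A^{-1}\sum_iy_ik_i$, we have
\[
A^{1/2}(h^*-g)=-\lambda A^{-1/2}g+\sum_i\ip{h-g}{\phi_i}A^{-1/2}k_i+\sigma\sum_i\xi_iA^{-1/2}k_i.
\]
The first term has norm at most $\sqrt\lambda\|g\|_\HH$. The second has norm at most $\sqrt\ell\|h-g\|_1$, because $\sum_ik_i\otimes k_i\preceq A$. The third has mean square norm at most $\sigma^2N$. Multiply by $\sqrt{N/\ell}$ and add $\|h-g\|_1$. \eop

\pf{Lemma \ref{INP}}
The set $Z=\{k_\psi:\|\psi\|_\infty\le1\}$ is compact in $\HH$, since it is the image of a dual unit ball under the adjoint of a compact operator. Choose $k_i=k_{\psi_i}\in Z$, $i\le\ell$, to maximize $\det(I+\lambda^{-1}G)$, where $G=\sum_ik_i\otimes k_i$. Put $A=\lambda I+G$ and $A_i=A-k_i\otimes k_i$. By the formula for a rank-one update of a determinant, $k_i$ maximizes $\ip{k}{A_i^{-1}k}_\HH$ over $Z$.

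We may assume that every $\psi_i$ takes the values $\pm1$. Indeed, let $g=A_i^{-1}k_i$ and $\psi=\mathrm{sign}\,g$, with $\mathrm{sign}\,0=1$. Then $\ip{k_\psi-k_i}{g}_\HH\ge0$, so $k_\psi$ is also a maximizer, by convexity. We make this replacement for one index after another.

Let $P$ be the orthogonal projection onto the subspace in the statement. Then $\|Pk_i\|_\HH\le a$. Since $GA^{-1}\preceq I$ and $GA^{-1}\preceq G/\lambda$,
\[
\sum_i\ip{k_i}{A^{-1}k_i}_\HH=\mathrm{tr}(GA^{-1})\le r+\frac{\ell a^2}{\lambda}=2r.
\]
Hence some $i$ has $q:=\ip{k_i}{A^{-1}k_i}_\HH\le2r/\ell\le1/2$. For all $k\in Z$, it follows that
\[
\ip{k}{A^{-1}k}_\HH\le\ip{k}{A_i^{-1}k}_\HH\le\ip{k_i}{A_i^{-1}k_i}_\HH=\frac q{1-q}\le\frac{4r}\ell.
\]
As $\|g\|_1=\max_{k\in Z}\ip{g}{k}_\HH$, we obtain $\|g\|_1^2\le(4r/\ell)\ip{g}{Ag}_\HH$.

Now set $u(t_i-s)=\psi_i(s)$ for $0\le s<\tau$, and $u=1$ elsewhere. Then $|\ip{g}{\phi_i-\psi_i}|\le a\|g\|_\HH/\sqrt r$, so
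\[
\sum_i\ip{g}{\psi_i}^2\le2\sum_i\ip{g}{\phi_i}^2+2\lambda\|g\|_\HH^2.
\]
This gives (\ref{EXC}) with $N=12r$. \eop

\pf{Lemma \ref{DEN}}
Apply Theorem \ref{MP} to $q(\phi)=p(\phi-S^*\phi)$. By the Yosida--Hewitt decomposition \cite{YH}, $\mu$ is the sum of two positive functionals. One is given by a function $w\ge0$ with $\int w\le1$. The other vanishes on functions supported in $\Omega_j$, for an increasing sequence of sets $\Omega_j$ that exhausts the nonnegative times. For $h\in\M$,
\[
|\ip{h-Sh}{\phi}|=\lim_j|\ip{h-Sh}{\phi1_{\Omega_j}}|\le C\delta\Big(\int\phi^2w\Big)^{1/2}.
\]
By duality, $\int(h-Sh)^2/w\le C^2\delta^2$. Enlarging $w$ to a density preserves this bound. \eop

\pf{Lemma \ref{PACK}}

\emph{Step 1: a maximal determinant.} We use the maximal volume principle \cite{GT}, in a form close to that of M.~Ullrich \cite{Ull}. Let $\Delta_0=1$, and let $\Delta_k$ be the maximum of $|\det\Gamma|$ over the $k\times k$ matrices $\Gamma_{ij}=\ip{x_i}{\psi_j}$ with $x_i\in\M$ and $\|\psi_j\|_\infty\le1$. The maximum exists by norm and weak$^*$ compactness.

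Suppose that $k<n$ and $\Delta_k>0$, and take a maximizer. The operator
\[
S_kh=\sum_{i,j}\ip{h}{\psi_j}(\Gamma^{-1})_{ji}\,x_i
\]
has rank less than $n$. Hence $\ip{x-S_kx}{\psi}>\delta$ for some $x\in\M$ and $\|\psi\|_\infty\le1$. Bordering $\Gamma$ with $x$ and $\psi$ multiplies its determinant by this number. By induction, $\Delta_{k+1}\ge\delta\Delta_k$ for all $k<n$.

From now on, $\Gamma$, $x_i$, $\psi_j$ refer to a maximizer of size $n$, with singular values $s_1\ge\dots\ge s_n$. Take $k=\lfloor n/2\rfloor$. The product $s_1\cdots s_k$ is the operator norm of the matrix of $k\times k$ minors of $\Gamma$, so it is at most $2^n\Delta_k$. Therefore
\[
s_{k+1}^{\,n-k}\ge\frac{\Delta_n}{2^n\Delta_k}\ge2^{-n}\delta^{n-k}.
\]
Thus more than $n/2$ singular values of $\Gamma$ are at least $\delta/4$.

\emph{Step 2: a change of density.} Define $X\alpha=\sum_i\alpha_ix_i$ on $\R^n$. This map is injective. Let $E_1$ be its range, and let $w_1$ be the density given by Theorem \ref{LEW} for $E_1$.

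We claim that $X$, as a map into $(E_1,\|\cdot\|_{w_1})$, has at least $n/4$ singular values above $\delta/8$. Otherwise, $\|X\alpha\|_1\le\delta|\alpha|/8$ on a subspace $U$ of codimension less than $n/4$. With $P_U$ the orthogonal projection onto $U$, every column of $P_U\Gamma$ then has norm at most $\delta/8$, so $\|P_U\Gamma\|_{HS}^2\le n\delta^2/64$. But more than $n/4$ singular values of $P_U\Gamma$ are at least $\delta/4$, a contradiction. Consequently, there is a subspace $V_1\subset E_1$ of dimension at least $n/4$ on which
\[
|X^{-1}v|\le8\|v\|_{w_1}/\delta.
\]

Let $S$ be an operator of rank $n$ as in the statement, and let $E_2$ be its range. Let $w_2$ be the density of Theorem \ref{LEW} for $E_2$, and $w_0$ that of Lemma \ref{DEN}. Put
\[
w=(w_0+w_1+w_2)/3,\qquad W=E_1+E_2.
\]
Then $\dim W\le2n$, the ratio $v/w$ is bounded for every $v\in W$, and $\|h\|_w<\infty$ on $\M$. If $P$ denotes the $\|\cdot\|_w$-orthogonal projection onto $W$, then
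\begin{equation}\label{REM}
\|h-Ph\|_w\le\|h-Sh\|_w\le C\delta,\qquad\forall h\in\M.
\end{equation}

On $(E_1,\|\cdot\|_{w_1})$, the quadratic form $\int(v/w_1)^2w$ has trace at most $n$. It is therefore at most $16\|v\|_{w_1}^2$ on a subspace of codimension at most $n/16$. On that subspace, the Cauchy--Schwarz inequality gives
\[
\|v\|_{w_1}^2=\int v\,\frac{v}{w_1}\le4\|v\|_w\|v\|_{w_1}.
\]
Let $V_2$ be its intersection with $V_1$, so that $\dim V_2\ge3n/16$. Since $|v(t)|\le\sqrt n\,w_1(t)\|v\|_{w_1}$ on $E_1$, we obtain
\begin{equation}\label{FLAT}
|X^{-1}v|\le32\|v\|_w/\delta,\qquad|v(t)|\le12\sqrt n\,w(t)\|v\|_w,\qquad\forall v\in V_2.
\end{equation}

\emph{Step 3: a section of large volume.} The set $D=P(\M)$ is a symmetric convex body in its span, whose dimension is at most $2n$. It contains $x_1,\dots,x_n$. Its support function is $v\mapsto p(v/w)$, which satisfies (\ref{COT}). Let $\mathcal{E}\supset D$ be the ellipsoid of Theorem \ref{BMT}, with norm $\|\cdot\|_{\mathcal{E}}$.

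Since $\sum_i\|x_i\|_{\mathcal{E}}^2\le n$, we have $\|X\alpha\|_{\mathcal{E}}\le4|\alpha|$ on a subspace of $\R^n$ of codimension at most $n/16$. Let $V$ be the intersection of its image with $V_2$, and put $\nu=\dim V\ge n/8$. By (\ref{FLAT}), the ball
\[
\mathcal{B}=\{v\in V:\|v\|_w\le\delta/128\}
\]
is contained in $\mathcal{E}$.

Take a maximal family of points $z_i\in\mathcal{E}$ whose differences lie outside $D$. The sets $z_i+D/2$ are disjoint and lie in $\frac32\mathcal{E}$, so there are at most $C^n$ of them. The sets $z_i+D$ cover $\mathcal{E}$. Hence one of them meets $\mathcal{B}$ in a set $F$ with $\mathrm{vol}_\nu(F)\ge C^{-n}\mathrm{vol}_\nu(\mathcal{B})$. For $f\in F$, we have $(F-f)/2\subset D\cap\mathcal{B}$. Since $n\le8\nu$,
\[
\mathrm{vol}_\nu(D\cap\mathcal{B})\ge c^\nu\,\mathrm{vol}_\nu(\mathcal{B}).
\]

Let $\M_0=\{h\in\M:Ph\in\mathcal{B}\}$. By (\ref{REM}), $\|h\|_w\le\rho$ on $\M_0$, where $\rho=C\delta$. Let $g$ be a standard Gaussian vector in $(V,\|\cdot\|_w)$. Urysohn's inequality states that balls minimize the mean width among convex bodies of given volume. Together with $\E\|g\|_w\ge\sqrt{\nu/2}$, it gives
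\begin{equation}\label{WID}
\E\sup_{h\in\M_0}\ip{h}{g}_w=\E\sup_{v\in D\cap\mathcal{B}}\ip{v}{g}_w\ge c_1\delta\sqrt n,
\end{equation}
where $c_1>0$ depends only on $\kappa$.

\emph{Step 4: separation in $L^1$.} For $\eta>0$, let $h_1,\dots,h_J$ be a maximal family in $\M_0$ with mutual $L^1$ distances at least $\eta\delta$. It is finite by compactness. Every $h\in\M_0$ can be written as $h_j+f$ with $\|f\|_1\le\eta\delta$ and $\|f\|_w\le2\rho$.

By (\ref{FLAT}), $Z(t)=g(t)/(12\sqrt n\,w(t))$ is a centered Gaussian variable of variance at most one wherever $w(t)>0$. Splitting the integral at $|Z|=\eta^{-1/2}$, we get, for all such $f$,
\[
\ip{f}{g}_w=12\sqrt n\int fZ\le12\sqrt{n\eta}\left(\delta+2\rho\Big(\int Z^4w\Big)^{1/2}\right).
\]
The right-hand side does not depend on $f$, and $\E\int Z^4w\le3$. Moreover, $\E\max_j\ip{h_j}{g}_w\le\rho\sqrt{2\log J}$. Hence (\ref{WID}) implies
\[
c_1\delta\sqrt n\le\rho\sqrt{2\log J}+12\sqrt{n\eta}\,(\delta+4\rho).
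\]
Choose $\eta$, depending only on $\kappa$, so that the last term is at most half of the left-hand side. Then $\log J\ge cn$, and in particular $J\ge2$. \eop

\pf{Lemma \ref{INF}}
Let $F$ be the span of the $h_j$, with norm $\|\cdot\|_w$. Each functional $\ip{\cdot}{\phi_i}$ has norm at most one on $F$. Given the seed, the data have the density
\[
f_g(y)=\prod_{i=1}^\ell\frac1{\sigma\sqrt{2\pi}}\exp\left(-\frac{(y_i-\ip{g}{\phi_i})^2}{2\sigma^2}\right)
\]
when the system is $g$. Here $\phi_i$ is a function of $y_1,\dots,y_{i-1}$ that does not involve $g$. Let $\bar f$ be the average of $f_g$ over $g\sim\mathcal{N}(0,sI)$ on $F$. Changing the measure to $\mathcal{N}(h_j,sI)$ and applying Jensen's inequality gives, for every $y$,
\[
\log\bar f(y)\ge\E_{g\sim\mathcal{N}(h_j,sI)}\log f_g(y)-\frac{\rho^2}{2s}\ge\log f_{h_j}(y)-\frac{s\ell}{2\sigma^2}-\frac{\rho^2}{2s}.
\]
With $s=\rho\sigma/\sqrt\ell$, we obtain $f_{h_j}\le e^{\rho\sqrt\ell/\sigma}\bar f$.

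Suppose that all the expected errors are below $b/8$. The events $\{\|\hat h-h_j\|_1<b/2\}$ are disjoint, and the $j$-th has probability at least $3/4$ under $h_j$. Summing gives $3J/4\le e^{\rho\sqrt\ell/\sigma}<\sqrt J$, which is impossible for $J\ge2$. \eop

\pf{Theorem \ref{MAIN}}
Let $a_r\ge d_r$ be the infimum of $\sup_{h\in\M}\|h-Sh\|_1$ over bounded linear operators of rank at most $r$, and put
\[
\bar\varepsilon=\min_{r\ge0}\big(a_r+\sigma r/\sqrt\ell\big)\ge\varepsilon_\ell>0.
\]
Apply Lemma \ref{PACK} with $\delta=\bar\varepsilon/2$. Since $a_n\le\delta$, we have $\sigma n/\sqrt\ell\ge\delta$, and so $n\ge1$.

\emph{Lower bound.} For $0<\theta\le1$, the systems $\theta h_j$ belong to $\M$ and have $\|\theta h_j\|_w\le\rho:=C\theta\delta$. Moreover, $\rho\sqrt\ell/\sigma\le C\theta n$. This is less than $\frac12\log J$ for a small $\theta$ that depends only on $\kappa$. Lemma \ref{INF} gives $\mathcal{R}_\ell(\M)\ge c\bar\varepsilon$, which proves (a).

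\emph{Comparison of widths.} Let $b=c\delta$ be the separation in Lemma \ref{PACK}. If $d_r<b/4$, approximating the $h_j$ gives $J$ points in a subspace of dimension at most $r$, with norms at most $C\delta$ and mutual distances at least $b/2$. Comparing volumes yields $J\le C^r$, so $r\ge cn$ and $\sigma r/\sqrt\ell\ge c\delta$. Thus $d_r+\sigma r/\sqrt\ell\ge c\delta$ for every $r$, that is, $\bar\varepsilon\le C\varepsilon_\ell$.

\emph{Upper bound.} Let $r$ attain the minimum in $\bar\varepsilon$. Then $r\le C\varepsilon_\ell\sqrt\ell/\sigma$, which is at most $\ell/4$ under the assumption of (b). If $r=0$, all the gains in $\M$ are at most $\bar\varepsilon$. Any stable kernel and any binary input then work with $\lambda$ large, because $\|h^*\|_\HH\le|y|/\sqrt\lambda$.

Suppose that $r\ge1$. Choose $S$ of rank at most $r$ with $\|h-Sh\|_1\le2\bar\varepsilon$ on $\M$, and let $w$ be the density of Lemma \ref{DEN}. For any space that satisfies the hypothesis of Lemma \ref{INP}, Lemma \ref{ERR} gives
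\begin{equation}\label{UP}
\E\|h^*-h\|_1\le4a\|g\|_\HH+12\,\sigma r/\sqrt\ell+5\sqrt r\,\|h-g\|_1,\qquad\forall g\in\HH.
\end{equation}
We check that the right-hand side is at most $C\bar\varepsilon$ for each kernel in (c).

First, let $\HH$ be the span of a finite $\bar\varepsilon/\sqrt r$-net of $\M$ whose points lie in $\M$. Fix representatives of a basis and any Euclidean norm $|\cdot|$ on $\HH$, and put
\[
\|g\|_\HH^2=\|g-Sg\|_w^2+\zeta|g|^2.
\]
This is a stable RKHS with a kernel of finite rank. For small $\zeta>0$, all the net points have norm at most $C\bar\varepsilon$. On $\HH\cap\ker S$ we have $\|g\|_1\le\|g\|_\HH$. Use (\ref{UP}) with $a=1$ and $g$ a net point nearest to $h$.

Next, let $\mathcal{T}=\mathbb{Z}$, let $(e_j)$ be a basis of the range of $S$, and put
\[
K(t_1,t_2)=w(t_1)1_{\{t_1=t_2\}}+\Lambda\sum_je_j(t_1)e_j(t_2).
\]
Then $\|g\|_\HH^2$ is the minimum of $\|f\|_w^2+|\alpha|^2/\Lambda$ over the decompositions $g=f+\sum_j\alpha_je_j$. The minimizing $\alpha$ is a bounded linear function of $g$, and $\|g\|_1\le\|g\|_\HH$ where it vanishes. For large $\Lambda$, we have $\|h\|_\HH\le C\bar\varepsilon$ on $\M$. Use (\ref{UP}) with $a=1$ and $g=h$.

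Finally, if $\M$ is the unit ball of $\HH$, then $\|g\|_1\le2\bar\varepsilon\|g\|_\HH$ on $\HH\cap\ker S$. Use (\ref{UP}) with $a=2\bar\varepsilon$ and $g=h$. \eop

\pf{Theorem \ref{WARP}}
In this proof, constants may depend on $m,B,\beta,\sigma,\Delta$.

\emph{Lower bound.} Place $2r$ disjoint rescaled copies of a smooth bump in $[1,2]$, each of width $1/(2r)$ and height $r^{-m}$. By (\ref{S2}), every combination with coefficients in $[-1,1]$ has $\HH$-norm at most $C$. An operator of rank at most $r$ annihilates such a combination with at least $r$ coefficients equal to $\pm1$: take an extreme point of the corresponding section of the cube. Hence $a_r\ge cr^{-m}$ for $r\ge1$. The proof of Theorem \ref{MAIN} then gives $\mathcal{R}_\ell(\M)\ge c\bar\varepsilon\ge c\,\ell^{-m/(2m+2)}$.

\emph{A local inequality.} Consider an interval $I$ of length $T$ and any regular grid of mesh $T/n$, with $n\ge2m$. Then
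\begin{equation}\label{LOC}
\int_I|g|\le C\left(\sum_{Q\subset I}\Big|\int_Qg\Big|+(T/n)^m\int_I|g^{(m)}|\right),
\end{equation}
where $Q$ runs over the cells contained in $I$. To see this, take $m$ consecutive such cells, enlarge their union by one cell on each side, and intersect it with $I$. A polynomial of degree less than $m$ with zero integral on each of the $m$ cells vanishes. By scaling, the $L^1$ norm of any polynomial of that degree on the enlarged interval is at most $C$ times the sum of the moduli of its $m$ integrals. Apply this to a Taylor polynomial of $g$, and sum over the enlarged intervals, which cover $I$ with bounded overlap.

\emph{The input.} Define $T$ by $e^{-\beta T}=2^{-m-1}$. Let $r=2^q$ be within a factor two of $\ell^{1/(2m+2)}$, and put
\[
\tau=(q+1)T,\qquad\lambda=\ell r^{-2m-1},\qquad n_k=2m\,2^{q-k}\quad(0\le k\le q).
\]
Divide the time axis into epochs of length $T$. Each epoch independently receives a level $k\in\{0,\dots,q\}$, with probability $\pi_k$ proportional to $2^{-k/4}$. It is then divided into $n_k$ equal cells, on which $u$ takes independent uniform signs.

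Let $\psi_i=\phi_i1_{[0,\tau)}$ and $I_k=[kT,(k+1)T)$. With probability at least $\pi_k^2$, all the epochs that meet $t_i-I_k$ have level $k$. On this event the cells induce a fixed regular grid on $I_k$. Since the signs are independent,
\[
\E\ip{g}{\psi_i}^2\ge\pi_k^2\sum_{Q\subset I_k}\Big(\int_Qg\Big)^2.
\]
By (\ref{LOC}), (\ref{S1}) and the Cauchy--Schwarz inequality,
\[
\int_{I_k}|g|\le C2^{-k/4}\big(r\,\E\ip{g}{\psi_i}^2\big)^{1/2}+C2^{-k}r^{-m}\|g\|_\HH.
\]
Also, $\int_\tau^\infty|g|\le Br^{-m-1}\|g\|_\HH$. Summing over $k$, squaring, and averaging over $i$ gives
\[
\|g\|_1^2\le\frac{Cr}\ell\ip{g}{\bar Ag}_\HH,\qquad\bar A=\lambda I+\sum_i\E\,k_{\psi_i}\otimes k_{\psi_i}.
\]

It follows that $z_i=\bar A^{-1/2}k_{\psi_i}$ satisfies $\|z_i\|_\HH^2\le Cr/\ell$. The vectors $z_i$ and $z_j$ are independent if $|t_i-t_j|>\tau+T$. For each $i$, this excludes at most $C(q+1)$ indices $j$. Therefore
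\[
\E\Big\|\sum_i\big(z_i\otimes z_i-\E\,z_i\otimes z_i\big)\Big\|_{HS}^2\le\frac{C(q+1)r^2}{\ell},
\]
which is at most $1/4$ for large $\ell$. Some realization of $u$ thus has $\lambda I+\sum_ik_{\psi_i}\otimes k_{\psi_i}\succeq\bar A/2$. Since $\sum_i\ip{g}{\phi_i-\psi_i}^2\le B^2\lambda\|g\|_\HH^2$, this realization satisfies (\ref{EXC}) with $N=Cr$. Lemma \ref{ERR} bounds the error by $C(r^{-m}+r/\sqrt\ell)\le C\ell^{-m/(2m+2)}$. \eop

\pf{Theorem \ref{UBB}}
If $r(\sigma)=0$, the zero estimate has error at most $\sigma$. Otherwise, take a subspace $E$ of dimension $r(\sigma)$ that approximates $\M$ within $2\sigma$. Its unit sphere has a $1/2$-net with at most $5^{r(\sigma)}$ points. Their signs $\psi_i$ satisfy $\|e\|_1\le2\max_i\ip{e}{\psi_i}$ on $E$. Concatenate the $\psi_i$ as in Lemma \ref{INP}, with gaps so long that $|\ip{h}{\phi_i-\psi_i}|\le\sigma$ on $\M$.

Two members of $\M$ that are consistent with the data differ by $2h$, where $h\in\M$ and $|\ip{h}{\psi_i}|\le2\sigma$ for all $i$. An approximant $e\in E$ of $h$ then has $\|e\|_1\le8\sigma$, so $\|h\|_1\le10\sigma$. Hence any consistent member of $\M$ has error at most $20\sigma$.

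For the converse, we may assume $r(\delta)\ge1$. Take the systems of Lemma \ref{PACK}, noting that $n\ge r(\delta)$. Let $\phi_1,\dots,\phi_\ell$ be the functions selected by the experiment when all measurements are zero, and put $q(g)=\max_i|\ip{g}{\phi_i}|$.

The dual Sudakov inequality \cite[Section 3.3]{LT} states that a Euclidean ball of radius $\rho$ is covered by $\exp(C\rho^2(\E q(\gamma))^2/\sigma^2)$ translates of $\{q\le\sigma\}$, where $\gamma$ is standard Gaussian. In the span of the $h_j$ with norm $\|\cdot\|_w$, we have $\E q(\gamma)\le\sqrt{2\log(2\ell)}$. If $\log(2\ell)<c\,r(\delta)\sigma^2/\delta^2$ with $c$ small, two distinct systems $h_i,h_j$ must lie in the same translate. Both systems $\pm(h_i-h_j)/2$ then belong to $\M$ and are consistent with zero measurements. The error at one of them is at least $c\delta$. \eop

\pf{Lemma \ref{NEC}}
The $v_j$ are orthogonal, with $\|v_j\|_2^2=n$ and $\|v_j\|_\infty\le\sqrt2$. The compact convex set $\Theta=\{(\ip{h}{\psi_j})_j:h\in\M\}$ contains the coordinate vectors, by the assumption on $p$. Write $f_\theta=n^{-1}\sum_j\theta_jv_j$, so that $\|f_\theta\|_1\le|\theta|$.

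Use each input history $v_j/\sqrt2$ for $n$ samples, and average. This yields $\theta+\sqrt{2/n}\,\gamma$, with $\gamma$ standard Gaussian. Its Euclidean projection $\hat\theta$ onto $\Theta$ satisfies $|\hat\theta-\theta|^2\le\sqrt{2/n}\;\gamma^T(\hat\theta-\theta)$. Taking expectations gives $\E|\hat\theta-\theta|^2\le\sqrt2\,\eta$, which proves the first claim.

Now let $\hat h=\sum_iy_ig_i$ have maximal expected error $R$, and put $Lf=\sum_i\ip{f}{\phi_i}g_i$. The error at the zero system gives $\sum_t(\sum_ig_i(t)^2)^{1/2}\le\sqrt{\pi/2}\,R$. Jensen's inequality at the system $v_j/n$ gives $\ip{Lv_j/n}{v_j}\ge1-\sqrt2R$. Averaging over $j$ and using $\sqrt\ell=n$, we obtain
\[
1-\sqrt2R\le\frac1n\sum_{t<n}\sum_i\phi_i(t)g_i(t)\le\sqrt{\pi/2}\,R.
\]
Hence $R\ge1/3$. \eop

\begin{thebibliography}{99}
\small
\bibitem{BP} M. Bisiacco and G. Pillonetto, On the mathematical foundations of stable RKHSs, \emph{Automatica}, 118 (2020).
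\bibitem{Bou} J. Bourgain, New Banach space properties of the disc algebra and $H^\infty$, \emph{Acta Math.}, 152 (1984).
\bibitem{BM} J. Bourgain and V. D. Milman, New volume ratio properties for convex symmetric bodies in $\R^n$, \emph{Invent. Math.}, 88 (1987).
\bibitem{CKJ} R. Camilleri, J. Katz-Samuels, and K. Jamieson, High-dimensional experimental design and kernel bandits, \emph{ICML}, 2021.
\bibitem{Chen} T. Chen, On kernel design for regularized LTI system identification, \emph{Automatica}, 90 (2018).
\bibitem{COL} T. Chen, H. Ohlsson, and L. Ljung, On the estimation of transfer functions, regularizations and Gaussian processes---revisited, \emph{Automatica}, 48 (2012).
\bibitem{DTT} M. A. Dahleh, T. V. Theodosopoulos, and J. N. Tsitsiklis, The sample complexity of worst-case identification of FIR linear systems, \emph{Systems Control Lett.}, 20 (1993).
\bibitem{DJT} J. Diestel, H. Jarchow, and A. Tonge, \emph{Absolutely Summing Operators}, Cambridge University Press, 1995.
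\bibitem{Din} F. Dinuzzo, Kernels for linear time invariant system identification, \emph{SIAM J. Control Optim.}, 53 (2015); arXiv:1203.4930.
\bibitem{DLM} D. L. Donoho, R. C. Liu, and B. MacGibbon, Minimax risk over hyperrectangles, and implications, \emph{Ann. Statist.}, 18 (1990).
\bibitem{FZC} X. Fang, J. Zhang, and T. Chen, Characterization of stable RKHSs with Sobolev spaces: from change of variables to modulation of amplitude, arXiv:2611.38602.
\bibitem{Gol} A. Goldenshluger, Nonparametric estimation of transfer functions: rates of convergence and adaptation, \emph{IEEE Trans. Inform. Theory}, 44 (1998).
\bibitem{GT} S. A. Goreinov and E. E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, \emph{Contemp. Math.}, 280 (2001).
\bibitem{Hin} A. Hinrichs, Optimal importance sampling for the approximation of integrals, \emph{J. Complexity}, 26 (2010).
\bibitem{JZ} A. Javanmard and L. Zhang, The minimax risk of truncated series estimators for symmetric convex polytopes, arXiv:1201.2462.
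\bibitem{JN} A. Juditsky and A. Nemirovski, Near-optimality of linear recovery from indirect observations, \emph{Math. Stat. Learn.}, 1 (2018).
\bibitem{KN} S. M. Kakade and A. Y. Ng, Online bounds for Bayesian algorithms, \emph{NIPS}, 2004.
\bibitem{KW} J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems, \emph{Canad. J. Math.}, 12 (1960).
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{Lew} D. R. Lewis, Finite dimensional subspaces of $L_p$, \emph{Studia Math.}, 63 (1978).
\bibitem{MC} B. Mu and T. Chen, On input design for regularized LTI system identification: power-constrained input, \emph{Automatica}, 97 (2018).
\bibitem{NU} S. Neumayer and T. Ullrich, A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling, arXiv:2609.15556.
\bibitem{Ney} M. Neykov, Polynomial-time near-optimal estimation over certain type-2 convex bodies, arXiv:2512.22714.
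\bibitem{PDN} G. Pillonetto and G. De Nicolao, A new kernel-based approach for linear system identification, \emph{Automatica}, 46 (2010).
\bibitem{PT} K. Poolla and A. Tikku, On the time complexity of worst-case system identification, \emph{IEEE Trans. Automat. Control}, 39 (1994).
\bibitem{Tu} S. Tu, R. Boczar, A. Packard, and B. Recht, Non-asymptotic analysis of robust control from coarse-grained identification, arXiv:1707.04791.
\bibitem{Ull} M. Ullrich, On bounds between all s-numbers and widths of convex sets, arXiv:2608.05024.
\bibitem{YB} Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence, \emph{Ann. Statist.}, 27 (1999).
\bibitem{YH} K. Yosida and E. Hewitt, Finitely additive measures, \emph{Trans. Amer. Math. Soc.}, 72 (1952).
\bibitem{Zam} G. Zames, On the metric complexity of causal linear systems: $\varepsilon$-entropy and $\varepsilon$-dimension for continuous time, \emph{IEEE Trans. Automat. Control}, 24 (1979).
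\end{thebibliography}

\end{document}
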